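\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exmp}[thm]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{Contractive cycles and stabilizing switching signals on digraphs of large
outdegree: exact exponential rates and a zero--one law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how likely a random discrete-time switched linear system is to admit a
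stabilizing switching signal when its digraph of admissible transitions has
minimum outdegree at least $d$ and any number of vertices. Suppose the vertex
weights lie in $(0,B]$ with conditional mean $\beta$, and the edge weights lie in
$[-A,A]$ with conditional mean at most $\alpha<\beta$. Kundu, Balachandran and
Chatterjee found a contractive cycle with failure probability at most
$\exp(-\frac12(\frac{\beta-\alpha}{A+B})^2d)$. We lower this bound for every $d$,
and prove that for $0\le\alpha\le A$ the worst-case probability of having no
contractive cycle is $(\frac{B-\beta}{B-\alpha})^{d+o(d)}$. For bounded
independent weights, with one law on the vertices and one on the edges, we replace
the condition on the means by a necessary and sufficient condition and again find
the exact rate. For i.i.d.\ subsystem matrices with a finite logarithmic moment, we
show that the system is stabilizable with probability tending to one as
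$d\to\infty$ if and only if some product of matrices from the support of their law
is Schur stable. Our signals are found by negative cycle detection, which, unlike
the earlier algorithm, reads the weights.
\end{abstract}

\section{Introduction}\label{s:intro}

A \emph{switched system} is specified by a collection of subsystems and by a rule,
the \emph{switching signal}, that says which of them drives the state at each time
\cite{Liberzon}. We consider linear subsystems in discrete time, and signals that
depend on time alone. When some transitions are forbidden, the permitted ones form
a digraph, and to stabilize the system is to find an infinite walk on this digraph
along which the state decays. We refer to \cite{LA,Jungers} for background, and to
\cite{K20} for deterministic sufficient conditions in this setting.

Kundu and Chatterjee \cite{KC} put weights on the digraph by means of Lyapunov-like
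functions, and showed that repeating a \emph{contractive} closed walk stabilizes
the system. Kundu, Balachandran and Chatterjee \cite{KBC} then asked how common
contractive cycles are. They took the weights at random and assumed that every
subsystem has at least $d$ stable successors. They also assumed that, on average,
the decay within a subsystem exceeds the loss at a switch. Azuma's inequality then
gives a contractive cycle, except with probability exponentially small in $d$. This
result was developed in \cite{BKC}, and extended in \cite{K21} to nonlinear systems
with dwell time constraints, with the same probability bound. We know of no better
bound in this generality. The cycles in these works visit stable subsystems only,
and the inclusion of unstable ones is raised as an open direction in
\cite[\S V]{K21}. Cycles of least mean weight have been analysed very precisely
for the complete digraph with i.i.d.\ exponential edge weights \cite{MW,DSW}, but
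those analyses use the structure of that digraph.

We address two questions.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item What is the true probability that no contractive cycle exists, and is the
condition on the averages needed?
\item If the subsystem matrices themselves are random, for which laws can the
system be stabilized?
\end{enumerate}
Our answers hold uniformly over all digraphs of minimum outdegree at least $d$.
\begin{itemize}[label=$\circ$,leftmargin=*]
\item Under the conditional-mean hypotheses of the earlier work, we improve its
bound for every $d$ and determine the exact exponential rate of the worst-case
failure probability (Theorem~\ref{t:nice}).
\item For bounded independent weights with one vertex law and one edge law, the
averages are irrelevant. It is necessary and sufficient that a vertex weight can
exceed an edge weight with positive probability. We find the exact rate here too
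(Theorem~\ref{t:iid}). Both rates follow from one general estimate
(Theorem~\ref{t:main}).
\item For i.i.d.\ matrices with a finite logarithmic moment, we answer (b) by a
zero--one law (Theorem~\ref{t:matrix}). No subsystem needs to be stable.
Theorem~\ref{t:lyap} gives a similar dichotomy for contractive cycles when the
weights are computed from i.i.d.\ Lyapunov-like functions with bounded rates and
condition numbers.
\end{itemize}

The difficulty is that the number of subsystems is unrestricted. There may be many
vertices all of whose successors are bad, and every cycle may have to pass through
some of them. We therefore argue from the absence of a negative cycle. This gives a
shortest-path potential, and we compute that potential from a sparse random sample
of the vertices. The sampled potential points to many vertices outside the sample
that must nearly all be bad, which is unlikely.

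Several ingredients are borrowed. Potentials are standard in shortest-path theory
\cite{CLRS}, and negative vertices are sampled in recent shortest-path algorithms
\cite{Fineman,HJQ}. Lemma~\ref{l:few} follows the pattern of the sampling lemmas of
\cite{CS,KKT,GW}. Computing one probability in two orders, with a hidden sample,
goes back to \cite{VC}. Using a small sample to exclude many elements is in the
spirit of the container method \cite{BMS,ST}.

Section~\ref{s:prelim} fixes the setting and poses two problems, which are solved
in \S\ref{s:A} and \S\ref{s:B}. Examples follow in \S\ref{s:ex} and open questions
in \S\ref{s:concl}. All proofs are collected in \S\ref{s:proofs}.

\textbf{Notation.} Digraphs are finite and nonempty. They may have loops but no
parallel edges. The \emph{head} of an edge $(i,j)$ is $j$. We write $\D_d$ for the
class of digraphs in which every outdegree is at least $d$, and $K_{d+1}\in\D_d$
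for the loopless complete digraph on $d+1$ vertices. The spectral norm is
$\norm{\cdot}$, and $\ln^+=\max\{\ln,0\}$. An \emph{$\eta$-sample} of a finite set
contains each element independently with probability $\eta$.

\section{Preliminaries}\label{s:prelim}

Let $G$ be a digraph with vertex set $\P$ and edge set $E$, and let
$A_j\in\R^{n\times n}$ for $j\in\P$. We study
\begin{equation}\label{e:sys}
x(t+1)=A_{\sigma(t)}x(t),\qquad t=0,1,2,\dots
\end{equation}
The signal $\sigma$ is \emph{admissible} if $(\sigma(t),\sigma(t+1))\in E$ for all
$t$. It is \emph{exponentially stabilizing} if
$\norm{A_{\sigma(t)}\cdots A_{\sigma(0)}}$ tends to zero at a geometric rate.

\subsection{Weights and contractive cycles}

As in \cite{KC}, take positive definite matrices $P_j$ and positive numbers
$\lambda_j,\mu_{ij}$ with
\begin{equation}\label{e:lyap}
A_j^\top P_jA_j\preceq\lambda_jP_j,\qquad P_j\preceq\mu_{ij}P_i
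\qquad (j\in\P,\ (i,j)\in E).
\end{equation}
Define the vertex weights, edge weights and \emph{costs} by
\[
w(j)=-\ln\lambda_j,\qquad w(i,j)=\ln\mu_{ij},\qquad c(i,j)=w(i,j)-w(j).
\]
Our $w(j)$ carries a sign. It agrees with the weight $\abs{\ln\lambda_j}$ of
\cite{KBC} when $\lambda_j<1$.

A cycle is \emph{contractive} if its total cost is negative. By \eqref{e:lyap}, one
passage round a cycle through $j$ multiplies $x^\top P_jx$ by at most the
exponential of the total cost. Repeating a contractive cycle therefore gives an
exponentially stabilizing signal. The Bellman--Ford algorithm finds such a cycle in
polynomial time whenever there is one \cite{CLRS}.

\subsection{The probabilistic theorem of \cite{KBC}}

In \cite{KBC} the weights are abstract random variables, and only the subdigraph on
the stable subsystems is used. The connectivity hypothesis there places this
subdigraph in $\D_d$, where $d$ is an arbitrary increasing function of its order.
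We may take this subdigraph as $G$.

\begin{defn}\label{d:nice}
Let $A>0$, $0<\beta<B$, $-A\le\alpha\le A$ and $\alpha<\beta$. Random weights on
$G$ are \emph{nice} if, almost surely,
\begin{itemize}[label=$\circ$,leftmargin=*,nosep]
\item each $w(j)$ lies in $(0,B]$ and has conditional mean $\beta$ given all the
other weights;
\item each $w(i,j)$ lies in $[-A,A]$ and has conditional mean at most $\alpha$
given all the other weights.
\end{itemize}
\end{defn}

Requiring $\abs{\alpha}\le A$ loses nothing. The definition in \cite{KBC} is worded
with ordinary means, but the martingale proof there uses conditional ones. We have
adopted the later formulation \cite[Definition~4, with $\Delta=1$]{K21}. It
includes mutually independent weights with the stated ranges and means.

\begin{thm}[{\cite[Theorem~20]{KBC}; see also \cite{BKC,K21}}]\label{t:old}
If $G\in\D_d$ has nice weights, then a cycle of length at least $d$, obtained from
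a random self-avoiding walk, is contractive with probability at least
\[
1-\exp\Bigl(-\frac12\Bigl(\frac{\beta-\alpha}{A+B}\Bigr)^2d\Bigr).
\]
\end{thm}

Questions (a) and (b) now take the following form.
\begin{description}
\item[Problem A.] For random weights, how large can the probability be that a
digraph in $\D_d$ has no contractive cycle?
\item[Problem B.] For which laws of the subsystems does every digraph in $\D_d$
carry a stabilizing signal with high probability, once $d$ is large?
\end{description}

\section{Solution A}\label{s:A}

For $j\in\P$, let $\mathcal G_j$ be the $\sigma$-field generated by the costs of
the edges whose head is not $j$. Our main estimate makes no assumption on means.

\begin{thm}\label{t:main}
Let $M,\delta>0$, $m\in\N$ and $q\in(0,1)$. There is a constant
$C=C(M/\delta,m,q)$ with the following property. Let $d\ge2$, and let $G\in\D_d$
have random costs $c(i,j)\le M$. Suppose that for every vertex $j$ and every set
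$U$ of at most $m$ in-neighbours of $j$,
\begin{equation}\label{e:hyp}
\PP\bigl(c(i,j)>-\delta\text{ for all }i\in U\bigm|\mathcal G_j\bigr)
\le q^{\abs{U}/m}\quad\text{a.s.}
\end{equation}
Then
\[
\PP(G\text{ has no contractive cycle})\le q^{\,d-Cd/\ln d}.
\]
\end{thm}

\begin{rem}
For $m=1$, condition \eqref{e:hyp} says that each edge has conditional probability
at least $1-q$ of costing $-\delta$ or less. A union bound then gives the estimate
$\abs{\P}q^d$, and the theorem removes the dependence on $\abs{\P}$. Larger values
of $m$ exploit the fact that different edges into one vertex offer separate chances
of a low cost.
\end{rem}

Fix $A,B,\alpha,\beta$. Let $f_{\rm nice}(d)$ be the supremum of the probability
that there is no contractive cycle, over all $G\in\D_d$ and all nice weights on $G$.

\begin{thm}\label{t:nice}
\begin{enumerate}[label=\upshape(\roman*),leftmargin=*]
\item For every $d\ge1$,
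\[
f_{\rm nice}(d)\le\exp\Bigl(-\frac{2(\beta-\alpha)^2}{B^2+4A^2/d}\,d\Bigr).
\]
\item The exact exponential rate is given by
\[
\lim_{d\to\infty}f_{\rm nice}(d)^{1/d}=
\begin{cases}
\dfrac{B-\beta}{B-\alpha}&\text{if }\alpha\ge0,\\[2mm]
0&\text{if }\alpha<0.
\end{cases}
\]
\end{enumerate}
\end{thm}

Since $B^2+4A^2/d<4(A+B)^2$, the bound in (i) is smaller than the failure bound of
Theorem~\ref{t:old} for all parameters and all $d$. The lower bound in (ii) uses
independent weights, so the rate is the same for that subclass.

We next drop the inequality between the means, and allow unstable subsystems.

\begin{thm}\label{t:iid}
Let all weights be independent. Suppose the vertex weights have one fixed compactly
supported law on $\R$, and the edge weights have another. Let $a_*$ be the least
point of the support of the edge law, and put $q_*=\PP(w(j)\le a_*)$. Let
$f_{\rm iid}(d)$ be the supremum over $G\in\D_d$ of the probability that there is
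no contractive cycle. Then
\[
\lim_{d\to\infty}f_{\rm iid}(d)^{1/d}=q_*.
\]
In particular, $f_{\rm iid}(d)\to0$ if $q_*<1$. If $q_*=1$, then almost surely no
cycle is contractive.
\end{thm}

\begin{rem}\label{r:blind}
The walk in Theorem~\ref{t:old} never looks at the weights. Our results concern the
best cycle, so they apply to algorithms that do look, and they assert nothing about
its length. Some inspection is unavoidable once the condition on the means is
dropped. Suppose the edge weights are $0$, and the vertex weights are independently
$1$ with probability $p<1/2$ and $-1$ otherwise. By Markov's inequality, a cycle
chosen independently of the weights is contractive with probability at most $2p$,
whatever $d$ is. Yet $f_{\rm iid}(d)=(1-p)^{d+o(d)}$. Remark~\ref{r:sparse} shows
that a small amount of inspection can be enough.
\end{rem}

\section{Solution B}\label{s:B}

Weights that come from matrices are constrained. For instance, \eqref{e:lyap}
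forces the edge weights round any cycle to have a nonnegative sum. We now put the
randomness on the subsystems themselves.

Let $\nu$ be a Borel probability measure on $\R^{n\times n}$, and let the $A_j$ be
independent with law $\nu$. Say that $\nu$ \emph{has a stable product} if some
finite product of matrices in its support is Schur stable. Let $f_\nu(d)$ be the
supremum over $G\in\D_d$ of the probability that \eqref{e:sys} has no admissible,
periodic, exponentially stabilizing signal.

\begin{thm}\label{t:matrix}
Assume that $\EE\ln^+\norm{A_j}<\infty$.
\begin{enumerate}[label=\upshape(\roman*),leftmargin=*]
\item If $\nu$ has a stable product, then $f_\nu(d)\to0$ as $d\to\infty$. If
moreover $\EE\norm{A_j}^s<\infty$ for some $s>0$, then there is $\gamma>0$ such
that $f_\nu(d)\le e^{-\gamma d}$ for all large $d$.
\item If $\nu$ has no stable product, then on every digraph, almost surely, no
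switching signal drives all solutions of \eqref{e:sys} to zero.
\end{enumerate}
\end{thm}

\begin{rem}
In case (i) the signal imitates a stable product, with a small proportion of
errors. Given such a product and suitable neighbourhoods of its factors, the signal
is found by negative cycle detection on a digraph with $k\abs{\P}$ vertices, where
$k$ depends only on $\nu$. The moment condition cannot simply be omitted; see
Example~\ref{x:long}.
\end{rem}

One may also insist on a certificate of the form \eqref{e:lyap}. The next result
uses the least admissible constants $\mu_{ij}$, so each edge weight depends on both
ends of the edge.

\begin{thm}\label{t:lyap}
Let the triples $(A_j,P_j,\lambda_j)$ be i.i.d.\ with a fixed law and satisfy
$A_j^\top P_jA_j\preceq\lambda_jP_j$. Suppose that $\lambda_j$ and the condition
number of $P_j$ are bounded by a constant, and let
$\mu_{ij}=\lambda_{\max}(P_jP_i^{-1})$. If $\PP(\lambda_j<1)>0$, then there is
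$\gamma>0$ such that, for all large $d$, every $G\in\D_d$ has a contractive cycle
with probability at least $1-e^{-\gamma d}$. If $\PP(\lambda_j<1)=0$, then almost
surely no cycle is contractive.
\end{thm}

\section{Examples}\label{s:ex}

\begin{exmp}
The experiment in \cite{KBC} uses $A=2.5$, $B=5$, $\alpha=0$ and $\beta=2.5$.
Theorem~\ref{t:old} bounds the failure probability by $e^{-d/18}$.
Theorem~\ref{t:nice} gives $e^{-d^2/(2d+2)}$ for every $d$, and shows that the worst
case is $2^{-d+o(d)}$. The true exponent is thus $18\ln2\approx12.5$ times the
earlier one.
\end{exmp}

\begin{exmp}
Let $A_j=\operatorname{diag}(2,1/3)$ with probability $p\in(0,1)$, and
$A_j=\operatorname{diag}(1/3,2)$ otherwise. Every subsystem is unstable, so no cycle
is contractive. The two matrices multiply to $\frac23I$, so $f_\nu(d)$ decays
exponentially by Theorem~\ref{t:matrix}. It decays no faster, because on $K_{d+1}$
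all the matrices coincide with probability at least $p^{d+1}$.
Theorem~\ref{t:matrix}(i) also covers matrices with i.i.d.\ Gaussian entries of any
fixed positive variance.
\end{exmp}

\begin{exmp}\label{x:long}
Arrange $\Lambda\ge2$ layers of $d$ vertices in a ring, and join every vertex to
all vertices of the next layer. Take $n=1$. Let $A_j=1/2$ with probability $1/2$,
and let $\PP(\ln A_j>t)=1/(2\ln t)$ for $t\ge e$. This law has a stable product.
The minimum of $\ln A_j$ over a layer is bounded below and has infinite mean. By
the law of large numbers, the sum of these minima is positive with probability
tending to one as $\Lambda\to\infty$. In that event no admissible signal is
stabilizing. Hence $f_\nu(d)=1$ for every $d$.
\end{exmp}

\section{Conclusion}\label{s:concl}

We have determined the exponential rate of the worst-case probability of having no
contractive cycle, both for nice weights and for bounded i.i.d.\ weights. For
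i.i.d.\ matrices with a finite logarithmic moment, we have shown that
stabilizability at large outdegree is decided by the support of the law. Two
questions remain. We do not know the best exponent $\gamma$ in
Theorems~\ref{t:matrix} and~\ref{t:lyap}. Nor have we optimized the loss
$Cd/\ln d$ in Theorem~\ref{t:main}, which makes that estimate useful only for large
$d$.

\section{Proofs of Main Results}\label{s:proofs}

If every outdegree of a digraph equals $D$, then the simple random walk on it has a
stationary law $\pi$, and
\begin{equation}\label{e:stat}
\pi(y)=\sum_{x:\,(x,y)\text{ is an edge}}\frac{\pi(x)}{D}\le\frac1D
\qquad\text{for every vertex }y.
\end{equation}
We call $\pi$ a stationary law of the digraph. Irreducibility is not needed.

\subsection{Sampled potentials}

Let $H$ be a digraph with vertex set $V$, and let $r\in\N$. Let $F$ be a set of
edges, called \emph{favourable}. Let $R:V\to\{r,r+1,\dots\}$ satisfy $R(y)=r$
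whenever $y$ is the head of a favourable edge. For $T\subseteq V$, define integer
lengths
\[
\ell_T(x,y)=\begin{cases}-1&\text{if }(x,y)\in F\text{ and }y\in T,\\
R(y)&\text{otherwise.}\end{cases}
\]
Let $h_T(x)$ be the least $\ell_T$-length of a path starting at $x$. Paths do not
repeat vertices, and may consist of a single vertex. An edge $(x,y)$ is
\emph{$T$-low} if $h_T(y)\le h_T(x)$. Observe that $h_T$ depends on $F$ only through
the edges with head in $T$.

We call $(H,F,R)$ \emph{blocked} if no cycle has negative $\ell_V$-length. Since
$\ell_T\ge\ell_V$, there is then no negative cycle for any $T$, and $h_T(x)$ is also
the least length of a walk from $x$. So in the blocked case a terminal segment of an
optimal path is optimal, and
\begin{equation}\label{e:pot}
h_T(x)\le\ell_T(x,y)+h_T(y)\qquad\text{for every edge }(x,y).
\end{equation}

The next two lemmas say that few low edges are favourable, although many edges are
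low.

\begin{lem}\label{l:few}
Let $(H,F,R)$ be blocked, let $x\in V$, and let $T$ be an $\eta$-sample of $V$,
where $0<\eta<1$. The expected number of favourable $T$-low edges leaving $x$ is at
most $(r+1)/\eta$.
\end{lem}

\begin{proof}
Write $T_y=T\setminus\{y\}$. Call $y$ \emph{critical} if $y\in T$ and $(x,y)$ is a
favourable $T_y$-low edge. By \eqref{e:pot}, a favourable edge with head in $T$ is
not $T$-low. Also, $T_y$ is independent of the event $\{y\in T\}$. Hence, for
$(x,y)\in F$,
\[
\PP\bigl((x,y)\text{ is $T$-low}\bigr)
=(1-\eta)\,\PP\bigl((x,y)\text{ is $T_y$-low}\bigr)
=\frac{1-\eta}{\eta}\,\PP(y\text{ is critical}).
\]
It suffices to show that, for every $T$, at most $r+1$ vertices are critical.

Let $y\ne y'$ be critical. Then
\begin{equation}\label{e:crit}
h_T(y)\le h_{T_y}(y)\le h_{T_y}(x)\le h_{T_y}(y')-1.
\end{equation}
The first inequality holds because $\ell_T\le\ell_{T_y}$, and the second because
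$y$ is critical. The third is \eqref{e:pot}, since $(x,y')\in F$ and $y'\in T_y$.

Let $\Gamma$ be an $\ell_T$-optimal path from $y'$. Replacing $T$ by $T_y$ changes
the length of at most one edge of $\Gamma$, namely an edge into $y$, and by at most
$r+1$. So \eqref{e:crit} gives $h_T(y)\le h_T(y')+r$. By symmetry,
$\abs{h_T(y)-h_T(y')}\le r$.

If $\Gamma$ avoids $y$, its length does not change, and \eqref{e:crit} gives
$h_T(y)<h_T(y')$. If $\Gamma$ visits $y$, then its segment from $y$ onwards is an
optimal path from $y$ that avoids $y'$. The same argument with $y$ and $y'$
exchanged then gives $h_T(y')<h_T(y)$.

Thus $h_T$ takes distinct integer values on the critical vertices, and any two of
these values differ by at most $r$.
\end{proof}

\begin{lem}\label{l:many}
Let $(H,F,R)$ be blocked and let $T\subseteq V$. Let $H'$ be a subdigraph of $H$
with all outdegrees equal to $D$, and draw $x$ from a stationary law $\pi$ of $H'$.
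Let $L$ be the set of out-neighbours $y$ of $x$ in $H'$ such that $(x,y)$ is $T$-low
and $R(y)=r$. Put $Z(y)=(R(y)+1)\one\{R(y)>r\}$. Then
\[
\EE\abs{L}\ge\frac{D}{r+1}\Bigl(1-\sum_y\pi(y)Z(y)\Bigr).
\]
\end{lem}

\begin{proof}
For every out-neighbour $y$ of $x$ in $H'$,
\[
h_T(y)-h_T(x)\ge1-(r+1)\one\{y\in L\}-Z(y).
\]
Indeed, if $(x,y)$ is not low, the left side is a positive integer. If it is low,
the right side equals $-R(y)$, and \eqref{e:pot} applies. Now let $y$ be a uniformly
random out-neighbour of $x$ in $H'$, and take expectations. Both $x$ and $y$ have
law $\pi$, so the left side has mean zero, while $\PP(y\in L)=\EE\abs{L}/D$.
\end{proof}

\subsection{Proofs for Solution A}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Take $H=G$, $r=\lceil M/\delta\rceil$ and $R\equiv r$. Call an edge favourable if
its cost is at most $-\delta$. Then $c\le\delta\,\ell_{\P}$ on every edge. So if
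there is no contractive cycle, then $(G,F,R)$ is blocked, and we bound the
probability of that event. Put
\begin{gather*}
D=\lceil d/\ln d\rceil,\qquad J=\lceil4m(r+1)\ln d\rceil,\qquad \eta=d^{-1/2},
\qquad Q=m(d-D-J),\\
K=\lceil4J(r+1)/\eta\rceil,\qquad K'=\lceil6(DJ+1)/\ln d\rceil.
\end{gather*}
We may assume that $d$ exceeds any threshold depending on $m,r,q$, since for
smaller $d$ the claim is trivial once $C$ is large. In particular, we assume $Q>0$
and $J\eta\le d^{-1/4}$.

\medskip\noindent\emph{Step 1: an auxiliary experiment.}
For $X\subseteq\P$ with $\abs{X}\le d-D$, the digraph $G-X$ is nonempty and has
minimum outdegree at least $D$. Fix a spanning subdigraph $G_X$ of $G-X$ with all
outdegrees equal to $D$, and a stationary law $\pi_X$ of $G_X$. These choices do not
involve the costs. For $1\le t\le J$ and each such $X$, draw a vertex $\xi_{t,X}$
from $\pi_X$. Also draw $\eta$-samples $T_1,\dots,T_J$ of $\P$. All these draws are
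independent of each other and of the costs. Let $T^*=T_1\cup\dots\cup T_J$.

We construct vertices $x_t$ and sets $L_t$ in at most $J$ rounds. Round $t$ is
played if all earlier rounds were played and $\sum_{s<t}\abs{L_s}<Q$. In that case,
let $X_t$ consist of $x_1,\dots,x_{t-1}$ and of the vertices that lie in $m$ of the
sets $L_1,\dots,L_{t-1}$. Then $\abs{X_t}\le J+Q/m=d-D$. Set $x_t=\xi_{t,X_t}$ and
\[
L_t=\{y:\ (x_t,y)\text{ is an edge of }G_{X_t}\text{ and is $T_t$-low}\}.
\]
The potential $h_{T_t}$ is always computed in the whole of $G$. We \emph{record} the
edges $(x_t,y)$ with $y\in L_t$.

The vertices $x_t$ are distinct, so no edge is recorded twice. Each vertex is the
head of at most $m$ recorded edges. At most $Q+D\le md$ edges are recorded in all.
The experiment is defined for all costs, blocked or not. It \emph{succeeds} if
\begin{enumerate}[label=(S\arabic*),nosep]
\item at least $Q$ edges are recorded;
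\item at most $K$ recorded edges are favourable;
\item fewer than $K'$ vertices of $T^*$ are heads of recorded edges.
\end{enumerate}

\medskip\noindent\emph{Step 2: for fixed blocked costs, success has probability at
least $1/4$.}
Condition on the earlier rounds, and suppose that round $t$ is played. Then $x_t$
has law $\pi_{X_t}$ and is independent of the $\eta$-sample $T_t$. By
Lemma~\ref{l:many}, the conditional mean of $\abs{L_t}$ is at least $D/(r+1)$. If
(S1) fails, then all $J$ rounds are played. Taking the expected number of recorded
edges, we obtain
\[
md\ge\frac{D}{r+1}\sum_{t=1}^J\PP(\text{round $t$ is played})
\ge\frac{DJ}{r+1}\,\PP(\text{(S1) fails})\ge4md\,\PP(\text{(S1) fails}).
\]
So (S1) fails with probability at most $1/4$.

By Lemma~\ref{l:few}, the expected number of favourable recorded edges is at most
$J(r+1)/\eta\le K/4$. So (S2) fails with probability at most $1/4$.

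For (S3), condition on all the $\xi_{t,X}$. The sets $L_1,\dots,L_{t-1}$ then
determine whether round $t$ is played, and they determine $X_t$ and $x_t$. This
leaves at most $2^D$ possibilities for $L_t$. Hence the set of heads of recorded
edges belongs to a list of at most $2^{DJ}$ sets, each of size at most $DJ$, and
this list does not depend on $T_1,\dots,T_J$. The vertices lie in $T^*$
independently, each with probability at most $J\eta$. So (S3) fails with
probability at most
\[
2^{DJ}\binom{DJ}{K'}(J\eta)^{K'}\le4^{DJ}d^{-K'/4}\le4^{DJ}e^{-3(DJ+1)/2}\le\frac14.
\]
This proves the claim of Step 2. Averaging over the costs gives
\begin{equation}\label{e:lower}
\PP(\text{blocked})\le4\,\PP(\text{success}).
\end{equation}

\medskip\noindent\emph{Step 3: success is unlikely.}
Now fix the values of all the $\xi_{t,X}$ and $T_t$. Let $\mathcal H$ be the
$\sigma$-field generated by the costs of the edges with head in $T^*$. It determines
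every $h_{T_t}$. It therefore determines the set of recorded edges, and whether (S1)
and (S3) hold. Condition on $\mathcal H$, and suppose that they do hold.

Let $Y$ be the set of heads of recorded edges that lie outside $T^*$. For $y\in Y$,
let $n_y\le m$ be the number of recorded edges into $y$. Then
$\sum_{y\in Y}n_y\ge Q-mK'$. Let $\mathcal B_y$ be the event that none of these
$n_y$ edges is favourable. For $y\notin T^*$, the $\sigma$-field $\mathcal G_y$
contains $\mathcal H$ and the events $\mathcal B_{y'}$ with $y'\ne y$. Applying
\eqref{e:hyp} to one vertex at a time, we get, for each $Y'\subseteq Y$ with
$\abs{Y'}\le K$,
\[
\PP\Bigl(\,\bigcap_{y\in Y\setminus Y'}\mathcal B_y\Bigm|\mathcal H\Bigr)
\le\prod_{y\in Y\setminus Y'}q^{n_y/m}\le q^{\,Q/m-K'-K}.
\]
If (S2) holds, then one of these intersections occurs. There are at most $(md+1)^K$
choices of $Y'$. With \eqref{e:lower}, this yields
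\[
\PP(\text{blocked})\le4(md+1)^K\,q^{\,d-D-J-K'-K}.
\]
Finally, $J=O(\ln d)$, $DJ=O(d)$ and $K=O(\sqrt d\,\ln d)$, with constants depending
only on $m$ and $r$. So each of $D$, $J$, $K'$ and $K\ln(md+1)$ is $O(d/\ln d)$, and
the theorem follows.
\end{proof}

The next lemma verifies \eqref{e:hyp} in the two cases we need.

\begin{lem}\label{l:crit}
Let $a\in\R$, $\delta>0$ and $u,\theta\in[0,1)$. Suppose that, conditionally on all
the other weights, each vertex weight is at most $a+\delta$ with probability at most
$u$, and each edge weight exceeds $a$ with probability at most $\theta$. Then
\eqref{e:hyp} holds whenever $u+\theta^m\le q<1$.
\end{lem}

\begin{proof}
Let $s=\abs{U}\le m$. If $w(j)>a+\delta$ and $w(i,j)\le a$, then $c(i,j)<-\delta$.
The $\sigma$-field $\mathcal G_j$ involves neither $w(j)$ nor the weights of edges
into $j$. Given $\mathcal G_j$ and $w(j)$, the probability that $w(i,j)>a$ for all
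$i\in U$ is at most $\theta^s$, by conditioning on one edge at a time. So the left
side of \eqref{e:hyp} is at most
\[
u+(1-u)\theta^s\le\bigl(u+(1-u)\theta^m\bigr)^{s/m}\le q^{s/m},
\]
where the first inequality is the concavity of $z\mapsto z^{s/m}$.
\end{proof}

Suppose the hypotheses of Lemma~\ref{l:crit} hold with fixed parameters, and the
costs have a fixed upper bound. Then Theorem~\ref{t:main} applies for every
$q\in(u,1)$, with $m$ large. The worst-case failure probability $f(d)$ therefore
satisfies
\begin{equation}\label{e:limsup}
\limsup_{d\to\infty}f(d)^{1/d}\le u.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{t:nice}]
(i) Pass to a spanning subdigraph with all outdegrees equal to $d$, and let $\pi$ be
a stationary law of it. The edge function $\phi(i,j)=\pi(i)/d$ has total mass one,
and its inflow and outflow at $j$ both equal $\pi(j)$. It is therefore a nonnegative
combination of cycles. If no cycle is contractive, then
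\[
S:=\sum_{(i,j)}\phi(i,j)w(i,j)-\sum_j\pi(j)w(j)=\sum_{(i,j)}\phi(i,j)c(i,j)\ge0.
\]
By \eqref{e:stat}, $\sum\pi(j)^2\le1/d$ and $\sum\phi(i,j)^2\le1/d^2$. Hoeffding's
lemma \cite{Hoeffding} states that $\EE e^{sX}\le\exp(s\,\EE X+s^2b^2/8)$ if $X$
lies in an interval of length $b$. Apply it conditionally, to one weight at a time.
For $s>0$ we obtain
\[
\PP(S\ge0)\le\EE e^{sS}\le\exp\bigl(-s(\beta-\alpha)+s^2v/8\bigr),
\qquad v=B^2/d+4A^2/d^2.
\]
The choice $s=4(\beta-\alpha)/v$ proves (i).

(ii) The costs are at most $A$. Take $\delta>0$ with $\alpha+2\delta<\beta$, and put
$a=\alpha+\delta$. Apply Markov's inequality conditionally to $A+w(i,j)$ and to
$B-w(j)$. This gives the hypotheses of Lemma~\ref{l:crit} with
\[
\theta=\frac{A+\alpha}{A+\alpha+\delta},\qquad u=\frac{B-\beta}{B-\alpha-2\delta}.
\]
If $\alpha<0$ and $\alpha+2\delta\le0$, we may take $u=0$ instead, because $w(j)>0$.
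Letting $\delta\downarrow0$ in \eqref{e:limsup} gives the upper bound in both cases.

For the lower bound, we use independent weights on $K_{d+1}$. Suppose first that
$\alpha>0$. Let every edge weight be $\alpha$. Let $w(j)=\alpha$ with probability
$(B-\beta)/(B-\alpha)$, and $w(j)=B$ otherwise. These weights are nice. With
probability $((B-\beta)/(B-\alpha))^{d+1}$ all costs vanish, and then no cycle is
contractive.

Suppose next that $\alpha=0$, and take $0<\varepsilon<\min\{A,\beta\}$. Let
$w(j)=\varepsilon$ with probability $(B-\beta)/(B-\varepsilon)$, and $w(j)=B$
otherwise. Let $w(i,j)=\varepsilon$ with probability $A/(A+\varepsilon)$, and
$w(i,j)=-A$ otherwise. These weights are nice, and all costs vanish with probability
\[
\Bigl(\frac{B-\beta}{B-\varepsilon}\Bigr)^{d+1}
\Bigl(\frac{A}{A+\varepsilon}\Bigr)^{d(d+1)}.
\]
Letting $\varepsilon\downarrow0$ with $d$ fixed gives
$f_{\rm nice}(d)\ge((B-\beta)/B)^{d+1}$.
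\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:iid}]
If all vertex weights are at most $a_*$, then almost surely all costs are
nonnegative. This settles the case $q_*=1$. Applied to $K_{d+1}$, it also gives
$f_{\rm iid}(d)\ge q_*^{d+1}$.

Let $q_*<1$. For small $\delta>0$, Lemma~\ref{l:crit} applies with $a=a_*+\delta$,
$\theta=\PP(w(i,j)>a_*+\delta)<1$ and $u=\PP(w(j)\le a_*+2\delta)<1$. Since
$u\to q_*$ as $\delta\downarrow0$, the result follows from \eqref{e:limsup}.
\end{proof}

\subsection{Proofs for Solution B}

To imitate a product of $k$ matrices, we add a clock to the digraph. Let $G^{(k)}$
have vertex set $\P\times\Z_k$, with an edge from $(i,t-1)$ to $(j,t)$ for each
$(i,j)\in E$ and $t\in\Z_k$. We say that $(j,t)$ \emph{lies over} $j$. The following
one-round version of the preceding argument allows unbounded lengths.

\begin{prop}\label{p:clock}
Let $k,r\in\N$, $p>0$ and $G\in\D_d$. Let $\omega_j$, $j\in\P$, be independent
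random elements. Suppose that $\omega_j$ determines an integer $R_j\ge r$, and
determines which edges of $G^{(k)}$ with head over $j$ are favourable. Suppose that
each such edge is favourable with probability at least $p$, and is never favourable
when $R_j>r$. Put $R(j,t)=R_j$ and $Z_j=(R_j+1)\one\{R_j>r\}$. Then there is a
deterministic probability vector $\pi$ on $\P$, with $\max_j\pi(j)\le1/d$, such that
\[
\PP\bigl((G^{(k)},F,R)\text{ is blocked}\bigr)
\le C_{k,r}\exp\Bigl(-\frac{pd}{16(r+1)}\Bigr)
+\PP\Bigl(\sum_j\pi(j)Z_j>\frac12\Bigr),
\]
where $C_{k,r}$ depends only on $k$ and $r$.
\end{prop}

\begin{proof}
Take a spanning subdigraph $G'$ of $G$ with all outdegrees equal to $d$, and a
stationary law $\pi$ of $G'$. By \eqref{e:stat}, $\pi(j)\le1/d$. The product of
$\pi$ with the uniform law on $\Z_k$ is a stationary law of $H'=(G')^{(k)}$. Put
\[
\kappa=\frac1{4(r+1)},\qquad\eta=\frac\kappa k,\qquad K=\frac k{\kappa^3}.
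\]
Draw $x$ from this product law, and draw an $\eta$-sample $T$ of $\P\times\Z_k$,
independently of each other and of the $\omega_j$. Let $\overline T$ be the
projection of $T$ to $\P$. Define $L$ as in Lemma~\ref{l:many}, and let $L'$ consist
of the vertices of $L$ that do not lie over $\overline T$. Let $S$ be the number of
favourable edges from $x$ to $L'$. Say that the experiment succeeds if
$\abs{L'}\ge\kappa d/2$ and $S\le K$.

Let $\mathcal E$ be the event that the triple is blocked and
$\sum_j\pi(j)Z_j\le1/2$. Fix values of the $\omega_j$ in $\mathcal E$.
Lemma~\ref{l:many} gives $\EE\abs{L}\ge2\kappa d$. Each $j$ lies in $\overline T$
with probability at most $\kappa$, independently of $x$, so
$\EE\abs{L\setminus L'}\le\kappa d$. Thus $\EE\abs{L'}\ge\kappa d$. Since
$\abs{L'}\le d$, it follows that $\PP(\abs{L'}\ge\kappa d/2)\ge\kappa/2$. By
Lemma~\ref{l:few} and Markov's inequality,
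$\PP(S>K)\le(r+1)/(\eta K)=\kappa/4$. Averaging over the $\omega_j$, we get
\[
\PP(\text{success})\ge\frac\kappa4\,\PP(\mathcal E).
\]

Now condition instead on $x$, on $T$, on all the $R_j$, and on the $\omega_j$ with
$j\in\overline T$. These determine $h_T$, and hence $L'$. The vertices of $L'$ lie
over distinct vertices $j\notin\overline T$ with $R_j=r$. So the edges from $x$ to
$L'$ are favourable independently under this conditioning, each with probability at
least $p/\PP(R_j=r)\ge p$. When $\abs{L'}\ge\kappa d/2$, the conditional probability
that $S\le K$ is therefore at most
\[
2^K\,\EE\,2^{-S}\le2^K(1-p/2)^{\abs{L'}}\le2^Ke^{-p\kappa d/4}.
\]
Hence $\PP(\mathcal E)\le(4/\kappa)2^Ke^{-p\kappa d/4}$, which proves the claim.
\end{proof}

\begin{rem}\label{r:sparse}
Suppose that the families $(c(i,j))_i$ are independent for different $j$, that
$c\le M$, and that each edge costs at most $-\delta$ with probability at least $p$.
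Read only the costs of the edges whose heads lie in an independent $\tau$-sample of
$\P$, and replace every other cost by $M$. Apply Proposition~\ref{p:clock} with
$k=1$ and $R_j\equiv r=\lceil M/\delta\rceil$. The modified costs have a negative
cycle, which is necessarily contractive, except with probability at most
$C_{1,r}\exp(-\tau pd/(16(r+1)))$. For fixed $M/\delta$, it is thus enough that
$\tau pd\to\infty$.
\end{rem}

\begin{proof}[Proof of Theorem~\ref{t:matrix}]
(ii) Almost surely, all the $A_j$ lie in the support of $\nu$. If a signal drives
all solutions to zero, then the products along it tend to zero. One of these
products has norm less than one, and so is Schur stable.

(i) Taking a power of a stable product, we find $B_1,\dots,B_k$ in the support of
$\nu$ with $\norm{B_k\cdots B_1}<1/e$. Choose bounded open neighbourhoods $O_t$ of
$B_t$ such that
\[
\norm{B'_k\cdots B'_1}\le1/e\qquad\text{whenever }B'_t\in O_t\text{ for }1\le t\le k.
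\]
Then $p=\min_t\nu(O_t)>0$. Let $\chi\in\N$ be an upper bound for
$\ln^+\norm{\cdot}$ on $O_1\cup\dots\cup O_k$. Put
\[
R_j=\max\bigl\{r,\ \lceil k+k^2\chi+k\ln^+\norm{A_j}\rceil\bigr\},
\]
and define $Z_j$ as in Proposition~\ref{p:clock}. Here the integer
$r\ge k+k^2\chi+k\chi$ is chosen so large that $\EE Z_j\le1/4$. This is possible by
the moment condition and dominated convergence. Identify $\Z_k$ with
$\{1,\dots,k\}$, and call an edge of $G^{(k)}$ with head $(j,t)$ favourable if
$A_j\in O_t$. The hypotheses of Proposition~\ref{p:clock} hold with $\omega_j=A_j$.
The numbers $k,r,p$ depend only on $\nu$.

\medskip\noindent\emph{A negative cycle gives a stabilizing signal.}
Suppose the triple is not blocked, and take a cycle of negative length. It has $kb$
edges for some $b\in\N$. Start it at clock value $1$, and let $j_1,\dots,j_{kb}$ be
the corresponding closed walk in $G$. Let $U$ be the set of positions $s$ at which
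the entering edge is not favourable. Negativity means that
\begin{equation}\label{e:neg}
\sum_{s\in U}R_{j_s}<kb-\abs{U}.
\end{equation}
Split $\Pi=A_{j_{kb}}\cdots A_{j_1}$ into $b$ consecutive blocks of $k$ factors. A
block with no position in $U$ has norm at most $1/e$. At most $\abs{U}$ blocks meet
$U$. Together they contain at most $k\abs{U}$ factors at positions outside $U$, each
of norm at most $e^\chi$. Therefore
\[
\ln\norm{\Pi}\le-(b-\abs{U})+k\chi\abs{U}+\sum_{s\in U}\ln^+\norm{A_{j_s}}
\le-b+\frac1k\sum_{s\in U}R_{j_s}<0,
\]
by \eqref{e:neg}. So repeating the closed walk gives an admissible, periodic,
exponentially stabilizing signal.

\medskip\noindent\emph{The remaining probability.}
By Proposition~\ref{p:clock}, it remains to bound $\PP(\sum_j\pi(j)Z_j>1/2)$. The
$Z_j$ are i.i.d.\ copies of a nonnegative variable $Z$ with $\EE Z\le1/4$, and
$\pi(j)\le1/d$. Split each $Z_j$ according to whether it is at most $d^{1/3}$. The
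weighted sum of the bounded parts has mean at most $1/4$ and variance at most
$d^{-1/3}$. Apply Chebyshev's inequality to this sum at level $3/8$, and Markov's
inequality to the rest at level $1/8$. This gives
\[
\PP\Bigl(\sum_j\pi(j)Z_j>\frac12\Bigr)
\le64\,d^{-1/3}+8\,\EE\bigl[Z\one\{Z>d^{1/3}\}\bigr].
\]
The right side tends to zero and does not depend on $G$.

If $\EE\norm{A_j}^s<\infty$ for some $s>0$, then $\EE e^{zZ}<\infty$ for small
$z>0$. Since $\EE Z\le1/4$, we can fix $z>0$ with $\EE e^{zZ}\le e^{3z/8}$. As
$d\pi(j)\le1$, Jensen's inequality gives $\EE e^{zd\pi(j)Z}\le e^{3zd\pi(j)/8}$.
Hence
\[
\PP\Bigl(\sum_j\pi(j)Z_j>\frac12\Bigr)\le e^{-zd/2}e^{3zd/8}=e^{-zd/8},
\]
which proves the exponential bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lyap}]
For positive definite $P$ and $P'$, put
\[
\mu(P,P')=\max_{\xi\ne0}\frac{\xi^\top P'\xi}{\xi^\top P\xi}.
\]
Then $\mu_{ij}=\mu(P_i,P_j)$, $\mu(P,P)=1$ and $\mu(P,P'')\le\mu(P,P')\mu(P',P'')$.
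So the $\mu_{ij}$ round a cycle have product at least one. If every $\lambda_j$ is
at least one, no cycle is contractive.

Suppose that $\PP(\lambda_j<1)>0$. Regard $(P_j,\lambda_j)$ as a random point of the
product of the positive definite cone with $(0,\infty)$. Choose $(P_*,\lambda_*)$ in
the support of its law with $\lambda_*<1$, and set
\[
\tilde c_j=\ln\bigl(\lambda_j\,\mu(P_j,P_*)\,\mu(P_*,P_j)\bigr).
\]
Since $\mu_{ij}\le\mu(P_i,P_*)\mu(P_*,P_j)$, the cost of any cycle is at most the
sum of $\tilde c_j$ over its vertices.

The $\tilde c_j$ are i.i.d. They are bounded above, because
$\mu(P_j,P_*)\mu(P_*,P_j)$ is at most the product of the two condition numbers.
Moreover, $\tilde c_j$ is a continuous function of $(P_j,\lambda_j)$ that equals
$\ln\lambda_*<0$ at $(P_*,\lambda_*)$. So $\PP(\tilde c_j\le-\delta)>0$ for
$\delta=\frac12\abs{\ln\lambda_*}$. Now apply Theorem~\ref{t:main} to the costs
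$\tilde c(i,j)=\tilde c_j$, with $m=1$ and any $q\in(0,1)$ such that
$q\ge\PP(\tilde c_j>-\delta)$.
\end{proof}

\end{document}
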